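# Fully trained Bayesian networks can reach the interpolation threshold without a double-descent peak

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model with fixed features generalizes arbitrarily badly when it has just enough parameters to fit noisy labels. We prove that a model with learned nonlinear features need not. We consider Bayesian networks with Gaussian weight priors, whose widths diverge at most proportionally to the input dimension $d$. The data are $p\gg d\log d$ isotropic Gaussian inputs, labeled by a multi-index target plus Gaussian noise of variance $\eta^2$.

At each fixed temperature $T<\eta^2$, the training error of a posterior sample tends to $T$, and its test residual becomes Gaussian with variance $\eta^2-T$. For one hidden layer with an odd or bounded Lipschitz nonlinearity, this holds up to and including one example per parameter. For ReLU, or for any Lipschitz nonlinearity with at least two hidden layers, it holds at any bounded number of examples per first-layer weight.

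We also treat exact interpolation, for ReLU networks of large constant depth in which the widths and $p/d$ grow polynomially in $d$. The limiting residual variance is $\eta^2$ up to $1-o(1)$ examples per first-layer weight, which is the interpolation threshold when the later layers are narrow. These variances give the generalization error if the loss is clipped or the prior is conditioned on a fourth-moment bound. In contrast, at its own threshold, every fixed-feature model with training error $T$ has generalization error asymptotically at least $(\eta^2-T)^2/4T$.

## I. Introduction

When a model has barely enough parameters to fit noisy training labels, its test error typically spikes [1, 2]. This double-descent peak is well understood for models that are linear in their trainable parameters. It diverges in linear regression [3] and in random feature regression [4], and Holzmüller [5] showed that no nondegenerate choice of fixed features avoids it. Much less is known when the features are trained.

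Zavatone-Veth, Tong, and Pehlevan [6] isolated the effect of training the features by comparing two deep linear Bayesian models with the same architecture. With random hidden weights, the error diverges when the number of examples matches the width of a bottleneck. With trained hidden weights, that divergence disappears. Under label noise, however, the trained network still diverges at its own threshold, where the number of examples equals the input dimension.

This finding admits two readings. Training the hidden layers might simply add degrees of freedom, so that the peak moves to a new threshold. Alternatively, learned features might change what happens at the threshold itself. Linear networks cannot decide between the two, because the functions they represent form a vector space. One needs a nonlinear network with as many examples as weights, far beyond the proportional regime treated by most theories of Bayesian networks [7–12].

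Here we show that the peak can disappear. For Gaussian inputs, a multi-index target, and Gaussian label noise, we determine the limiting test residual of a single posterior sample. Its law does not depend on the number of examples per weight, in a range that includes the threshold. As the temperature goes to zero its variance tends to the noise variance, so the loss on fresh noisy labels is twice the Bayes loss. No averaging over networks is involved.

We prove this for both orders of the large-size and zero-temperature limits. Theorem 2 takes the large-size limit first, as in [6]. It covers a two-layer tanh network with exactly one example per parameter, as well as deeper networks with any Lipschitz nonlinearity. Theorem 3 treats exact interpolation by sufficiently deep ReLU networks. To pass from the law of the residual to its mean square, we either clip the loss or condition the prior on a fourth-moment bound. For comparison, Theorem 1 gives a diverging lower bound for all fixed-feature models.

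## II. Problem setting

We write $\Vert\cdot\Vert$ for the Euclidean norm and $\Vert\cdot\Vert_{L^q}$ for norms under the standard Gaussian measure. The centered Gaussian density of variance $v$ is $\mathcal N_v$, relative entropy is $\mathrm{KL}$, and $z$ denotes a standard Gaussian scalar. Constants $c,C>0$ do not depend on $d$.

### A. Models and priors

We compare two classes of models.

**(RF) Fixed-feature models.** The predictor lies in a vector space $\mathcal V\subset L^2$ of dimension at most $N$, chosen independently of the data. This includes deep random feature models and linearized networks.

**(NN) Fully trained networks.** For depth $\ell$ and widths $n_1,\dots,n_\ell$, let
$$
\mathbf h_1=\frac{\mathbf U_1^\top\mathbf x}{\sqrt d}+\mathbf b_1,\qquad
\mathbf h_l=\frac{\mathbf U_l^\top\phi(\mathbf h_{l-1})}{\sqrt{n_{l-1}}}+\mathbf b_l,\qquad
g_\theta(\mathbf x)=\sigma\Big(\frac{\mathbf v^\top\phi(\mathbf h_\ell)}{\sqrt{n_\ell}}+b_{\ell+1}\Big).
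$$
The activation $\phi$ is Lipschitz and not affine, and $\sigma>0$. The vector $\theta\in\mathbb R^N$ collects all weights and biases.

We use two priors. The first is the standard Gaussian prior $\pi=\mathcal N(\mathbf 0,\mathbf I_N)$. The second, $\pi_L$, is $\pi$ conditioned on $\Vert g_\theta\Vert_{L^4}\le L$.

### B. Data model and posterior

The $p$ examples are independent, with
$$
\mathbf x_\mu\sim\mathcal N(\mathbf 0,\mathbf I_d),\qquad y_\mu=f_\ast(\mathbf x_\mu)+\eta\xi_\mu,\qquad f_\ast(\mathbf x)=F(\mathbf W_\ast\mathbf x).
$$
Here $\eta>0$, and the $\xi_\mu$ are standard Gaussians independent of the inputs. The matrix $\mathbf W_\ast$ has a fixed number of orthonormal rows, and $F$ is a fixed measurable function of at most polynomial growth. The linear teacher of [6] is a special case. In $\pi_L$, the cutoff is any fixed $L\ge\Vert f_\ast\Vert_{L^4}+2\eta$.

At temperature $T>0$, the posterior is the prior reweighted by $\prod_\mu\mathcal N_T(y_\mu-g_\theta(\mathbf x_\mu))$. We denote its averages by $\langle\cdot\rangle$. Its normalizing constant is the evidence $Z_T(\mathbf y\mid\mathbf X)$.

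At $T=0$, the posterior is the prior conditioned on $g_\theta(\mathbf X)=\mathbf y$. Let $Z_0(\mathbf y\mid\mathbf X)$ be the density of the absolutely continuous part of the prior law of $g_\theta(\mathbf X)$. The conditional law is uniquely defined for almost every $\mathbf y$ with $Z_0>0$. Where $Z_0=0$, we set $\theta=\mathbf 0$.

### C. Errors and the thermodynamic limit

For a learned predictor $g$ and a fresh input $\mathbf x$, define
$$
\Delta=g(\mathbf x)-f_\ast(\mathbf x),\qquad \epsilon=\mathbb E\Delta^2,\qquad
\epsilon_{\rm train}=\frac1p\,\mathbb E\Vert g(\mathbf X)-\mathbf y\Vert^2 .
$$
Expectations and laws include all randomness. For networks, $g$ is one posterior sample, so $\epsilon$ is the Gibbs error studied in [6]. If $\Delta$ converges in law to $\mathcal N(0,v)$, then the clipped error $\lim_{M\to\infty}\lim_{d\to\infty}\mathbb E\min\{\Delta^2,M\}$ equals $v$.

We let $d\to\infty$ with $\ell,\phi,\sigma,\eta,F$ fixed, and assume throughout that, for some constant $\gamma$,
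$$
n_l\to\infty,\qquad n_l\le\gamma d,\qquad \frac{p}{d\log d}\to\infty,\qquad
\alpha\equiv\limsup\frac{p}{n_1d}<\infty. \tag{1}
$$
Thus $\alpha$ counts examples per first-layer weight.

Exact interpolation is almost surely impossible for $p>N$, since a locally Lipschitz image of $\mathbb R^N$ is then null in $\mathbb R^p$. If $\ell=1$, or if $n_2,\dots,n_\ell$ are at most $n_1$ and are $o(d)$, then $N=(1+o(1))n_1d$. In these cases the threshold $p=N$ corresponds to $\alpha=1$.

## III. Learning curves for RF models

We begin with the baseline. It holds at finite size and for every estimator, even one that knows the target.

**Theorem 1.** *Suppose that an estimator with values in $\mathcal V$ has $\epsilon_{\rm train}\le\tau\eta^2$, where $0<\tau<1$. Then*
$$
\epsilon\ \ge\ \eta^2\,\frac{(1-\tau)^2}{4(\tau+\kappa)},\qquad \kappa\equiv\frac{\max\{N-p+1,0\}}{p}. \tag{2}
$$

The error therefore diverges whenever $p/N\to1$ and the training error tends to zero, in either order. Ghosh and Belkin [13] showed that $\eta^2(1-\tau)^2/4\tau$ is the exact asymptotic optimum at $p=N$ for a linear target and features with a Marchenko–Pastur spectrum. Theorem 1 shows that no other fixed features do better. The proof is in Appendix A.

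## IV. Learning curves for the NN model

### A. Fixed temperature

**Theorem 2.** *Assume (1), fix $0<T<\eta^2$, and suppose that one of the following holds:*

1. *$\ell=1$, $\ \mathbb E[(z^2-1)\phi(z+b)]=0$ for some $b\in\mathbb R$, and $\alpha<\eta^2/(\eta^2-T)$;*
2. *$\ell=1$ and $\phi$ is affine on a half-line;*
3. *$\ell\ge2$.*

*Then, under either prior,*
$$
\epsilon_{\rm train}\to T\qquad\text{and}\qquad \Delta\to\mathcal N(0,\eta^2-T)\ \text{ in law}. \tag{3}
$$
*Under $\pi_L$ we also have $\epsilon\to\eta^2-T$, and*
$$
\frac1p\sum_{j=0}^{p-1}\mathbb E\big\Vert\langle g_\theta\rangle_j-f_\ast\big\Vert_{L^2}^2\to0, \tag{4}
$$
*where $\langle\cdot\rangle_j$ is the posterior given the first $j$ examples.*

The condition on $\phi$ in case 1 holds for every odd activation, with $b=0$. It also holds for every bounded activation. Indeed, the expectation is the second derivative of the bounded function $b\mapsto\mathbb E\phi(z+b)$, which cannot be strictly convex or strictly concave on all of $\mathbb R$. At every temperature, case 1 includes all $\alpha\le1$. Case 2 includes ReLU, leaky ReLU, and ELU. Cases 2 and 3 allow every finite $\alpha$.

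In the order of limits used in [6], the learning curve under $\pi_L$ is therefore
$$
\lim_{T\to0}\ \lim_{d\to\infty}\ \epsilon_{\rm NN}=\eta^2. \tag{5}
$$
This holds for $0\le\alpha\le1$ in case 1, and for $0\le\alpha<\infty$ in cases 2 and 3. Under $\pi$, it holds for the clipped error. The curve is flat whether one varies the number of examples or the width. By (4), for most sample sizes the remaining error under $\pi_L$ is entirely posterior variance.

### B. Exact interpolation

Taking $d\to\infty$ first allows a small positive training error, which is why (5) can extend beyond $p=N$. The next result removes this slack.

**Theorem 3.** *Assume (1), let $\phi$ be the ReLU, and let $T=0$. Fix $0<a\le1$, and suppose that $\ell\ge2+50/a$, that all $n_l\ge d^a$, and that*
$$
d^{1+a}\le p\le\Big(1-\frac1{\log d}\Big)n_1d .
$$
*Under either prior, $Z_0>0$ with probability tending to one, so the posterior sample interpolates the data. Moreover, $\Delta\to\mathcal N(0,\eta^2)$ in law. Under $\pi_L$ we also have $\epsilon\to\eta^2$.*

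For example, equal widths $n$ with $d^a\le n\ll d$ allow $p/N\to1$. We have not optimized the depth requirement.

### C. Generalization gap between RF and NN models

Consider a two-layer tanh network with prior $\pi_L$ and exactly $p=N$ examples, subject to (1). Compare it with any fixed-feature model that has the same number of parameters and the same training error. Theorems 1 and 2 give
$$
\lim\epsilon_{\rm NN}=\eta^2-T,\qquad \liminf\epsilon_{\rm RF}\ge\frac{(\eta^2-T)^2}{4T}.
$$
The gap diverges as $T\to0$. Likewise, in the setting of Theorem 3 with $p/N\to1$, the network's error tends to $\eta^2$, while that of any interpolating fixed-feature model of the same size tends to infinity. Both comparisons hold even if $f_\ast\in\mathcal V$. The gap comes from how the models fit the noise.

### D. Origin of the flat learning curve

We now outline the proofs. Both theorems reduce to one claim: up to a factor $e^{o(p)}$, the evidence is as large as the true density of the labels (Appendix B). A few units can represent the target at negligible cost in prior probability. The task is to show that the remaining units, with random weights, can imitate $p$ independent noise variables.

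For one hidden layer this is a competition between two exponents. Two layers of $m$ units that overlap pairwise by $q$ have prior weight about $(1-q^2)^{md/2}$. If their outputs have correlation $t$, then at low temperature the chance that both fit the same noise is enhanced by about $e^{pH_1(t)}$, where
$$
H_s(t)\equiv\frac{st}{1+t}-\frac12\log(1-s^2t^2). \tag{6}
$$
For a model that is linear in its parameters, $t=q$ and the enhancement wins. Once the Hermite components of degree at most two are removed from the activation, we have $t\le q^3$ instead, and
$$
H_1(q^3)\le-\tfrac12\log(1-q^2),\qquad 0\le q<1. \tag{7}
$$
The prior weight now wins all the way to $p=md$. As $q\to1$, inequality (7) reduces to $e\le3$. Appendix C makes this argument rigorous, and Appendix D converts it into a bound on the evidence.

For exact interpolation, the deeper layers fold the first layer's output many times. Each small cell of first-layer outputs then contains a solution, and the contributions of these solutions can be summed (Appendix E).

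## V. Discussion and conclusions

### A. Summary of results

For the Gaussian data model of §II, in the regime (1), we have shown the following.

- Every fixed-feature model that fits the noise has diverging error at its interpolation threshold.
- A fully trained two-layer network with an odd or bounded activation has a flat learning curve up to and including its threshold, at every fixed temperature below the noise variance.
- For ReLU, or with more hidden layers, that flat curve extends to every finite number of examples per first-layer weight.
- For sufficiently deep ReLU networks with narrow later layers, the error under exact interpolation tends to $\eta^2$ with $p=(1-o(1))N$ examples.

The statements about networks refer to the clipped error under $\pi$ and to the ordinary error under $\pi_L$.

### B. Prior work

Our question and our use of the Gibbs error come from [6]. Deep linear Bayesian networks were also solved in [7, 8]. For nonlinear networks with $p\propto d$, kernel renormalization [9] and its two-fluid extension [10] give heuristic predictions. In the latter, a few units learn the target while the rest act as a linear unit plus white noise. Our trial distribution has that structure, and we prove that the noise description survives until the number of examples equals the number of weights.

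When the teacher is drawn from the student's prior, the reduction to a linear model conjectured in [11] was proved for $p=o(d^{3/2})$ at proportional widths [12]. In that matched setting, the regime $p\propto N$ has been studied for committee machines [14] and, by the replica method, at extensive width [15]. Lemma 8 is a statement about the unspecialized phase found in those works. Theorems 2 and 3 concern a mismatched posterior, which is forced to fit the noise.

The closest rigorous work is that of Harel et al. [16], building on [17]. They prove tempered overfitting [18] for random interpolating classifiers with binary weights. We borrow their idea of placing a teacher and a noise-fitting subnetwork inside a larger network. Their posterior-sampling theorem assumes widths exceeding $p^{3/4}$, so it does not reach the threshold. The factor of two in the test loss recalls the nearest neighbor rule [19] and the distributional generalization observed in [20]. Memorization results for real labels [21, 22] come within a constant factor of the parameter count, but do not describe the posterior. Model averaging has been observed to reduce the peak [23, 24], whereas our conclusions hold for a single sample.

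Several techniques are also borrowed. Theorem 1 combines the ridge duality of [13] with a leave-one-out argument as in [5]. The passage from evidence to consistency goes back to Schwartz and Barron [25, 26]. Conditioned second moments appear in work on spiked tensors [27], composed sawtooth functions in [28], and the control of singular values by distances in [29].

### C. Outlook

Our results leave several questions open. We do not control the unclipped error under the unconditioned prior, where rare inputs could dominate. We do not treat exact interpolation for shallow networks, or in the last $o(N)$ examples before the threshold. Case 1 of Theorem 2 does not determine the zero-temperature curve for $\alpha>1$. We give no convergence rates, and the constructions for cases 2 and 3 need very large sizes at low temperature.

Finally, our theorems concern the exact posterior and provide no efficient sampler. Gradient-trained networks do show peaks in experiments [2]. Since parameter counting alone does not force a divergence, it would be valuable to learn how much of the observed peak is caused by the training algorithm.

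## Appendix A: The bound for fixed features

Condition on $\mathcal V$. Let $\mathbf z(\mathbf x)\in\mathbb R^{N'}$, with $N'\le N$, list an orthonormal basis, and let $\mathbf Z$ have rows $\mathbf z_\mu=\mathbf z(\mathbf x_\mu)$. Write the estimator as $f_\parallel+\mathbf c\cdot\mathbf z$, where $f_\parallel$ is the projection of $f_\ast$ onto $\mathcal V$. Its test error is at least $\Vert\mathbf c\Vert^2$.

For $\lambda>0$ and $\tilde{\mathbf y}=\mathbf y-f_\parallel(\mathbf X)$,
$$
\min_{\mathbf c}\big\{\Vert\mathbf Z\mathbf c-\tilde{\mathbf y}\Vert^2+p\lambda\Vert\mathbf c\Vert^2\big\}=\tilde{\mathbf y}^\top\mathbf M\tilde{\mathbf y},\qquad
\mathbf M=\Big(\mathbf I_p+\frac{\mathbf Z\mathbf Z^\top}{p\lambda}\Big)^{-1}.
$$
Averaging over the data gives $\epsilon_{\rm train}+\lambda\epsilon\ge\eta^2h$, where $h=\mathbb E\operatorname{tr}\mathbf M/p=\mathbb EM_{11}$.

Let $\mathbf Z_-$ and $\mathbf M_-$ be the corresponding matrices without the first example. The Schur complement formula gives $\operatorname{tr}\mathbf M_-\le\operatorname{tr}\mathbf M$ and
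$$
1/M_{11}=1+\mathbf z_1^\top(p\lambda+\mathbf Z_-^\top\mathbf Z_-)^{-1}\mathbf z_1 .
$$
The vector $\mathbf z_1$ is isotropic and independent of $\mathbf Z_-$. Jensen's inequality therefore yields
$$
\frac1h\le1+\frac{N'-(p-1)+\mathbb E\operatorname{tr}\mathbf M_-}{p\lambda}\le1+\frac{h+\kappa}{\lambda}.
$$
Take $h_0=2\tau/(1+\tau)$ and $\lambda=h_0(h_0+\kappa)/(1-h_0)$. The last inequality forces $h\ge h_0$. After averaging over $\mathcal V$,
$$
\frac{\epsilon}{\eta^2}\ge\frac{h_0-\tau}{\lambda}=\frac{(1-\tau)^2}{4\tau+2\kappa(1+\tau)},
$$
which implies (2). ∎

## Appendix B: From the evidence to the learning curve

Let $P$ be the true law of $(\mathbf X,\mathbf y)$. Let $Q$ be its law when $\theta$ is drawn from the prior and $\mathbf y=g_\theta(\mathbf X)+\sqrt T\boldsymbol\xi$. Appendices C–E prove the following two statements, for either prior.

**Proposition 4.** *Under the assumptions of Theorem 2, $\mathrm{KL}(P\Vert Q)=o(p)$.*

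**Proposition 5.** *Under the assumptions of Theorem 3, for every $\delta>0$ we have $Z_0(\mathbf y\mid\mathbf X)\ge e^{-\delta p}P(\mathbf y\mid\mathbf X)$ with $P$-probability tending to one.*

Append a posterior sample $\theta$ to $P$ and to $Q$, and call the resulting joint laws $\mathbb P$ and $\mathbb Q$. By Bayes' rule, under $\mathbb Q$ the examples are independent given $\theta$, with labels $g_\theta(\mathbf x_\mu)+\sqrt T\xi_\mu$. For $t\in\mathbb R$, the variables
$$
e^{it(y_\mu-f_\ast(\mathbf x_\mu))}-e^{-Tt^2/2}\,\mathbb E_{\mathbf x}e^{it\Delta} \tag{B1}
$$
are thus bounded, centered, and independent under $\mathbb Q$, given $\theta$. Under $\mathbb P$, the sample mean of their first terms tends to $e^{-\eta^2t^2/2}$. So if the sample mean of (B1) tends to zero in $\mathbb P$-probability for each $t$, Lévy's theorem gives $\Delta\to\mathcal N(0,\eta^2-T)$ in law.

Under $\pi_L$ the fourth moment of $\Delta$ is bounded. Convergence in law then implies convergence of $\epsilon$.

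**Proof of Theorem 2.** The laws $\mathbb P$ and $\mathbb Q$ share the conditional law of $\theta$, so $\mathrm{KL}(\mathbb P\Vert\mathbb Q)=\mathrm{KL}(P\Vert Q)=o(p)$. Suppose that, under $\mathbb Q$ and given $\theta$, the variables $\Xi_\mu$ are independent with $\log\mathbb Ee^{\lambda\Xi_\mu}\le2\lambda^2$ for $|\lambda|\le1/4$. The Donsker–Varadhan inequality gives
$$
\mathbb E_{\mathbb P}\Big|\frac1p\sum_\mu\Xi_\mu\Big|\le\frac{\mathrm{KL}(P\Vert Q)+\log2}{\lambda p}+2\lambda,\qquad 0<\lambda\le\tfrac14 .
$$
The left side therefore tends to zero. Applying this to $(y_\mu-g_\theta(\mathbf x_\mu))^2/T-1$, and to the real and imaginary parts of (B1), proves (3).

For (4), let $P_j$ and $Q_j$ be the true and predictive densities of $u=y_{j+1}-f_\ast(\mathbf x_{j+1})$, given $\mathbf x_{j+1}$ and the first $j$ examples. The chain rule gives $\sum_{j<p}\mathbb E\,\mathrm{KL}(P_j\Vert Q_j)=o(p)$. By Hölder's inequality,
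$$
|\langle g_\theta\rangle_j-f_\ast|^2(\mathbf x_{j+1})\le\Big(\int u^4(P_j+Q_j)\,du\Big)^{1/2}\Big(\int|P_j-Q_j|\,du\Big)^{3/2}.
$$
Under $\pi_L$, the Cauchy–Schwarz and Pinsker inequalities bound the expectation of the right side by $C\,[\mathbb E\,\mathrm{KL}(P_j\Vert Q_j)]^{1/2}$. Averaging over $j$ proves (4). ∎

**Proof of Theorem 3.** Let $E$ be the event that the sample mean of (B1), with $T=0$, exceeds $u>0$ in modulus. Hoeffding's inequality gives $\mathbb Q(E)\le4e^{-pu^2/4}$. Proposition 5 gives $\mathbb P(E)\le o(1)+e^{\delta p}\mathbb Q(E)$. Choosing $\delta<u^2/4$ completes the proof. ∎

## Appendix C: A random hidden layer as a source of noise

In this appendix $0<s<1$ is fixed, and $m=n_1-O(1)$. Let $\mathbf W$ be an $m\times d$ matrix with unit rows $\mathbf w_i$. Call it *regular* if
$$
\Vert\mathbf W\Vert_{\rm op}\le C_0\equiv4+2\sqrt\gamma,\qquad \max_{i\ne j}|\mathbf w_i\cdot\mathbf w_j|\le d^{-1/4}.
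$$
Independent uniform rows are regular with probability tending to one. Below, $\mathbf W$ and $\mathbf W'$ are independent draws conditioned on regularity, and $o(1)$ terms are uniform over regular matrices.

A function $\psi$ has *rank at least $k$* if it is orthogonal in $L^2$ to all polynomials of degree less than $k$. If also $\Vert\psi\Vert_{L^2}=1$, its Hermite expansion gives, for unit vectors $\mathbf w,\mathbf w'$,
$$
|\mathbb E\,\psi(\mathbf w\cdot\mathbf x)\psi(\mathbf w'\cdot\mathbf x)|\le|\mathbf w\cdot\mathbf w'|^k. \tag{C1}
$$
Regularity implies $\sum_{j\ne i}|\mathbf w_i\cdot\mathbf w_j|^3\le C_0^2d^{-1/4}$. For $k\ge3$, the vector $\psi(\mathbf W\mathbf x)$ therefore has covariance $\mathbf I_m+o(1)$ in operator norm.

### 1. Gaussian limits and overlaps

**Lemma 6.** *Let $\psi$ be Lipschitz with $\mathbb E\psi(z)=0$. Consider sums $\sum_ic_i\psi(\mathbf w_i\cdot\mathbf x)$ with $\mathbf W$ regular and $|c_i|\le m^{-1/2}$. Each is $C_0\operatorname{Lip}(\psi)$-Lipschitz in $\mathbf x$, and hence uniformly sub-Gaussian. Any fixed number of such sums, possibly with different matrices, converge jointly to a Gaussian along every sequence on which their covariance converges.*

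*Proof.* The gradient is $\mathbf W^\top(c_i\psi'(\mathbf w_i\cdot\mathbf x))_i$, which gives the first claim.

We use the second-order Poincaré inequality [30, Theorem 2.2]. If $\Phi\in C^2$ has finite fourth moment and variance $v>0$, the total variation distance from $\Phi(\mathbf x)$ to the Gaussian with the same mean and variance is at most
$$
2\sqrt5\,v^{-1}\,(\mathbb E\Vert\nabla\Phi\Vert^4)^{1/4}\,(\mathbb E\Vert\nabla^2\Phi\Vert_{\rm op}^4)^{1/4}.
$$
Suppose first that $\psi$ is smooth with $\psi''$ bounded. Every fixed linear combination of our sums has bounded gradient and Hessian of norm $O(m^{-1/2})$. It thus has a Gaussian limit, which is degenerate if its variance tends to zero. The Cramér–Wold theorem gives joint convergence.

In general, replace $\psi$ by a centered mollification $\tilde\psi$. By the Poincaré inequality, each sum changes by at most $C_0\Vert\psi'-\tilde\psi'\Vert_{L^2}$ in $L^2$, which can be made arbitrarily small. ∎

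For $k\ge3$, define the overlaps
$$
t_i=\sum_j|\mathbf w_i\cdot\mathbf w'_j|^k,\qquad t'_j=\sum_i|\mathbf w_i\cdot\mathbf w'_j|^k,\qquad \bar t=\frac1m\sum_it_i=\frac1m\sum_jt'_j .
$$

**Lemma 7.** *We have $\max_it_i\le1+o(1)$. Let $H\ge0$ be continuous and nondecreasing on $[0,1+c]$. Suppose that, for some $\alpha'>\alpha$,*
$$
\alpha'H(q^k)\le-\tfrac12\log(1-q^2),\qquad 0\le q<1. \tag{C2}
$$
*Then $\mathbb E\exp\big(\frac pm\sum_iH(t_i)\big)\le e^{o(p)}$.*

*Proof.* Fix a regular $\mathbf W'$ and an integer $j_0$. For a unit vector $\mathbf w$, let $q(\mathbf w)\le1$ be the largest length of its projection onto the span of $j_0$ rows of $\mathbf W'$.

The squared overlaps $(\mathbf w\cdot\mathbf w'_j)^2$ sum to at most $C_0^2$. The largest $j_0$ of them sum to at most $(1+j_0d^{-1/4})q(\mathbf w)^2$, and each of the others is at most $C_0^2/j_0$. Hence
$$
\sum_j|\mathbf w\cdot\mathbf w'_j|^k\le q(\mathbf w)^k+C_0^3j_0^{-1/2}+o(1).
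$$
Since $j_0$ is arbitrary, the first claim follows. Given $\delta>0$, uniform continuity lets us choose $j_0$ so that $H(t_i)\le H(q(\mathbf w_i)^k)+\delta$ for large $d$.

By (C2), there is $c_1<1$ such that $\exp(\frac pmH(q^k))\le(1-q^2)^{-c_1d/2}$ for large $d$. For uniform $\mathbf w$, the squared projection onto a fixed $j_0$-dimensional space is a $\mathrm{Beta}(j_0/2,(d-j_0)/2)$ variable $B$. The beta integral gives $\mathbb E(1-B)^{-c_1d/2}\to(1-c_1)^{-j_0/2}$. Summing over the choices of rows,
$$
\mathbb E_{\mathbf w}\exp\big(\tfrac pmH(q(\mathbf w)^k)\big)\le Cm^{j_0}.
$$
Removing the conditioning on $\mathbf W$ costs at most a factor of two and makes its rows independent. The required expectation is thus at most $2e^{\delta p}(Cm^{j_0})^m$. Finally, $m\log m=o(p)$ by (1). ∎

### 2. A conditioned second moment

Given functions $G_{\mathbf W}(\mathbf x)$, we compare two laws for a pair $(\mathbf X,\boldsymbol\zeta)$. Under $P_0$, the vector $\boldsymbol\zeta$ is standard Gaussian and independent of $\mathbf X$. Under $Q_0$,
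$$
\boldsymbol\zeta=\sqrt s\,G_{\mathbf W}(\mathbf X)+\sqrt{1-s}\,\boldsymbol\xi ,
$$
with $\mathbf W$, $\mathbf X$, and the standard Gaussian vector $\boldsymbol\xi$ independent. The likelihood ratio is $\mathbb E_{\mathbf W}\mathcal L_{\mathbf W}$, where
$$
\mathcal L_{\mathbf W}=\prod_\mu\mathsf l(\zeta_\mu,G_{\mathbf W}(\mathbf x_\mu)),\qquad
\mathsf l(\zeta,u)=\frac{\mathcal N_{1-s}(\zeta-\sqrt s\,u)}{\mathcal N_1(\zeta)}\le\frac{e^{\zeta^2/2}}{\sqrt{1-s}}. \tag{C3}
$$

**Lemma 8.** *Let $\psi$ be Lipschitz, with unit $L^2$ norm and rank at least $k\ge3$. Let $G_{\mathbf W}(\mathbf x)=m^{-1/2}\sum_i\psi(\mathbf w_i\cdot\mathbf x)$. If $\alpha s<1$, or if $k$ exceeds a constant depending only on $\alpha$ and $s$, then $\mathrm{KL}(Q_0\Vert P_0)=o(p)$.*

*Proof.* **Step 1: the typical event.** Fix $\delta>0$. Let $E_{\mathbf W}$ be the event
$$
\Big\Vert\frac1p\sum_\mu\zeta_\mu\psi(\mathbf W\mathbf x_\mu)-\sqrt{\frac sm}\,\mathbf 1\Big\Vert\le\delta,\qquad
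\frac1p\sum_\mu\zeta_\mu^2\ge1-\delta,\qquad
\frac1p\sum_\mu\zeta_\mu^2\,1_{\{|\zeta_\mu|>M\}}\le\delta .
$$
Suppose that $\mathbf W$ generates the data. The vector average has mean $\sqrt{s/m}\,\mathbf 1+o(1)$ and total variance $O(m/p)=o(1)$. The $\zeta_\mu$ are independent and uniformly sub-Gaussian, with variance $1+o(1)$. For a large fixed $M\ge1$, the event therefore has probability $1-o(1)$.

**Step 2: a tilt adapted to each pair.** Fix $\mathbf W,\mathbf W'$, and write $G,G'$ for their outputs. Set
$$
\lambda_i=\frac{t_i}{1+t_i},\qquad R(\mathbf x)=\frac1{\sqrt m}\sum_i\lambda_i\psi(\mathbf w_i\cdot\mathbf x).
$$
Define $\lambda'_j$ and $R'$ in the same way, and let $\bar\lambda=m^{-1}\sum_i(\lambda_i+\lambda'_i)\le2$. On $E_{\mathbf W}\cap E_{\mathbf W'}$,
$$
\frac1p\sum_\mu\sqrt s\,\zeta_\mu(R+R')(\mathbf x_\mu)\le s\bar\lambda+2\delta .
$$
Integrating over the inputs at fixed $\boldsymbol\zeta$ gives
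$$
\mathbb E_{P_0}\big[\mathcal L_{\mathbf W}\mathcal L_{\mathbf W'}1_{E_{\mathbf W}\cap E_{\mathbf W'}}\big]\le e^{p(s\bar\lambda+2\delta)}\sup_{\boldsymbol\zeta}\prod_\mu\Gamma(\zeta_\mu). \tag{C4}
$$
The supremum is over vectors satisfying the last two conditions of Step 1, and
$$
\Gamma(\zeta)=\mathbb E_{\mathbf x}\big[\mathsf l(\zeta,G)\,\mathsf l(\zeta,G')\,e^{-\sqrt s\,\zeta(R+R')}\big].
$$

**Step 3: the Gaussian computation.** Replace $(G,G',R,R')$ by a Gaussian vector with the same covariance. With independent standard Gaussians $\xi,\xi'$, put
$$
Y=\sqrt s\,G+\sqrt{1-s}\,\xi,\qquad Y'=\sqrt s\,G'+\sqrt{1-s}\,\xi',\qquad V=Y+Y'-\sqrt s\,(R+R').
$$
The variances of $Y$ and $Y'$ are $1+o(1)$. By (C1), their covariance is at most $s\bar t$ in modulus.

To bound the variance of $V$, apply (C1) and $2uv\le u^2+v^2$ to the cross terms. Since $(1-\lambda_i)(1+t_i)=1$, we obtain
$$
\begin{aligned}
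\operatorname{Var}V&\le2(1-s)+\frac sm\sum_i\big[(1-\lambda_i)^2(1+t_i)+(1-\lambda'_i)^2(1+t'_i)\big]+o(1)\\
&=2-s\bar\lambda+o(1).
\end{aligned}
$$
On $\{Y=Y'=\zeta\}$, the tilt in $\Gamma$ equals $e^{\zeta V-2\zeta^2}$. The Gaussian version of $\Gamma(\zeta)$ is therefore
$$
2\pi e^{-\zeta^2}\;\mathbb E[e^{\zeta V}]\;\tilde\rho(\zeta,\zeta),
$$
where $\tilde\rho$ is the density of $(Y,Y')$ under the probability law tilted by $e^{\zeta V}$. A linear tilt shifts the mean of a Gaussian and preserves its covariance. Bounding $\tilde\rho$ by its maximum gives, for $|\zeta|\le M$,
$$
\log\Gamma(\zeta)\le-\tfrac12\log(1-s^2\bar t^{\,2})-\tfrac12s\bar\lambda\zeta^2+o(1). \tag{C5}
$$

This bound also holds for the original variables. Along any sequence of triples $(\mathbf W,\mathbf W',\zeta)$, pass to a subsequence on which the covariance and $\zeta$ converge, and apply Lemma 6. The integrands are uniformly integrable by (C3) and the sub-Gaussian bound.

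The same two bounds give $\log\Gamma(\zeta)\le C(1+\zeta^2)$ for all $\zeta$. Hence (C5) holds on all of $\mathbb R$ after adding $C\zeta^21_{\{|\zeta|>M\}}$, with $C$ independent of $M$ and $\delta$.

**Step 4: averaging over pairs.** By convexity of $t\mapsto-\log(1-s^2t^2)$, the right side of (C4) is at most
$$
\exp\Big(\frac p{2m}\sum_i\big[H_s(t_i)+H_s(t'_i)\big]+C\delta p+o(p)\Big), \tag{C6}
$$
with $H_s$ as in (6). We now verify (C2) for $H_s$.

For $u\ge0$ we have $\log(1+2u)\ge2u/(1+u)$. Since $q^2+q^4\ge2q^3$, it follows that
$$
\frac{q^3}{1+q^3}\le\tfrac12\log(1+q^2+q^4).
$$
Together with $1-q^6=(1-q^2)(1+q^2+q^4)$, this proves (7). As $H_s\le sH_1$, condition (C2) holds with $\alpha'=1/s$ whenever $\alpha s<1$.

For arbitrary $\alpha$, use $H_s(t)\le C_st$ on $[0,1]$. The ratio $q^k/|\log(1-q^2)|$ tends to zero uniformly on $(0,1)$ as $k\to\infty$, so (C2) holds for large $k$.

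By Cauchy–Schwarz, symmetry, and Lemma 7, averaging (C6) gives
$$
\mathbb E_{P_0}\big(\mathbb E_{\mathbf W}[\mathcal L_{\mathbf W}1_{E_{\mathbf W}}]\big)^2\le e^{C\delta p+o(p)}. \tag{C7}
$$

**Step 5: removing the conditioning.** Write $Q_0=(1-u)Q_1+uQ_2$, according to whether $E_{\mathbf W}$ holds for the generating matrix. Here $u=o(1)$. Jensen's inequality and (C7) give $\mathrm{KL}(Q_1\Vert P_0)\le C\delta p+o(p)$. By (C3) and Cauchy–Schwarz,
$$
u\,\mathrm{KL}(Q_2\Vert P_0)\le u\log(1/u)+\mathbb E\big[1_{E_{\mathbf W}^c}(Cp+\Vert\boldsymbol\zeta\Vert^2/2)\big]=o(p).
$$
Convexity of relative entropy finishes the proof, since $\delta$ is arbitrary. ∎

### 3. Using a second hidden layer

Let $S_{\mathbf W}(\mathbf x)=m^{-1/2}\sum_i[\phi(\mathbf w_i\cdot\mathbf x)-\mathbb E\phi(z)]$.

**Lemma 9.** *For every $\delta>0$ there is a bounded Lipschitz function $\chi$ such that $G_{\mathbf W}=\chi(S_{\mathbf W})$ satisfies $\mathrm{KL}(Q_0\Vert P_0)\le\delta p$ and $\Vert G_{\mathbf W}\Vert_{L^4}\le3/2$ for large $d$.*

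*Proof.* Let $\Gamma_0(u,u')=\mathbb E_z[\mathsf l(z,u)\mathsf l(z,u')]$, which is finite and continuous. Jensen's inequality gives
$$
\mathrm{KL}(Q_0\Vert P_0)\le\log\mathbb E_{\mathbf W,\mathbf W'}\big[\mathbb E_{\mathbf x}\Gamma_0(G_{\mathbf W},G_{\mathbf W'})\big]^p. \tag{C8}
$$
Choose $M$ with $\Pr(|z|\le M)\ge e^{-\delta/4}$. Compose the tent map with the quantile function of $z$ conditioned on $|z|\le M$. This gives a Lipschitz function $\chi_0$ of period one that maps the uniform law to the truncated Gaussian.

For uniform $U$ we have $\mathbb E\,\mathsf l(\zeta,\chi_0(U))\le e^{\delta/4}$ for all $\zeta$. For independent uniforms, it follows that $\mathbb E\,\Gamma_0(\chi_0(U),\chi_0(U'))\le e^{\delta/4}$.

Let $e^{A_0}\ge1$ bound $\Gamma_0$ on $[-M,M]^2$, take $k=3$, and set
$$
H(t)=A_0(t-1+2\delta_1)_+/\delta_1 .
$$
On $[0,1]$, this function is at most $2A_0$ and vanishes below $1-2\delta_1$. It therefore satisfies (C2) for a small fixed $\delta_1>0$.

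A Lipschitz, non-affine $\phi$ is not a polynomial, so it has Hermite weight $\omega>0$ in degrees at least three. Projecting onto these degrees and using (C1), the covariance of $(S_{\mathbf W},S_{\mathbf W'})$ is at least $[\omega(1-\bar t)-o(1)]\mathbf I_2$. If $\bar t\le1-\delta_1$, its Gaussian limits are uniformly nondegenerate. After multiplication by $K$ and reduction modulo one, their densities tend uniformly to one as $K\to\infty$, as their Fourier series show.

Take $\chi(t)=\chi_0(Kt)$ with $K$ large and fixed. By Lemma 6, the inner expectation in (C8) is at most $e^{\delta/2}$ when $\bar t\le1-\delta_1$ and $d$ is large. Otherwise it is at most $e^{A_0}\le e^{H(\bar t)}$. By convexity of $H$, it is always at most $\exp(\delta/2+m^{-1}\sum_iH(t_i))$. Lemma 7 now gives the entropy bound.

The same equidistribution makes $\mathbb EG_{\mathbf W}^4$ arbitrarily close to $\mathbb E\chi_0(U)^4\le3<(3/2)^4$. ∎

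## Appendix D: The evidence at fixed temperature

### 1. Pinning a subnetwork

Call $m$ first-layer units *noise units*. Declare these, some further hidden units, and the output to be *active*. Prescribe nominal values for the biases and incoming weights of all active units, except for the weight vectors of the noise units. Weights from inactive to active units have nominal value zero.

To *pin* the subnetwork means to confine each prescribed parameter to within $d^{-A}$ of its nominal value, and the parameters of inactive units to $[-d,d]$. If there are $N_0$ prescribed parameters, with nominal vector $\theta_0$, this event has Gaussian probability at least
$$
\exp\big[-C_A(N_0\log d+\Vert\theta_0\Vert^2)\big]. \tag{D1}
$$
In our applications all parameters are polynomially bounded, and the depth is fixed. A pinned network thus differs from the nominal one by at most $d^{C-A}(1+\Vert\mathbf x\Vert)$, with $C$ independent of $A$. For a large constant $A$, this is $o(1)$ in $L^4$.

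We also use Hornik's theorem [31]: one-hidden-layer networks with a bounded, nonconstant, continuous activation are dense in $L^4$ of any finite measure on a Euclidean space. It extends to $\phi$, because some finite difference of $\phi$ is bounded and nonconstant. So $f_\ast$ is approximated in $L^4$, to any fixed accuracy, by a network $\hat f(\mathbf x)=\hat F(\mathbf W_\ast\mathbf x)$ whose size and coefficients do not depend on $d$.

### 2. A trial distribution

Set $s=1-T/\eta^2$.

**Lemma 10.** *Under the assumptions of Theorem 2, fix $0<\delta<\eta/2$. There are functions $G_{\mathbf W}$ and a law $\pi_0$ for $\theta$, under which the directions of the noise units form a random regular $\mathbf W$, such that for large $d$*
$$
\mathrm{KL}(Q_0\Vert P_0)\le\delta p,\qquad \mathrm{KL}(\pi_0\Vert\pi)=O(d\log d).
$$
*Moreover, $\pi_0$-almost surely, $\Vert g_\theta-f_\ast-\eta\sqrt s\,G_{\mathbf W}\Vert_{L^4}\le\delta$ and $\Vert g_\theta\Vert_{L^4}\le L$.*

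*Proof.* One unit can approximate the identity. Choose $z_0$ at which $\phi'(z_0)$ exists and is nonzero, and let
$$
\iota_\lambda(t)=\frac{\phi(z_0+\lambda t)-\phi(z_0)}{\lambda\phi'(z_0)} .
$$
Then $|\iota_\lambda(t)|\le C|t|$, and $\iota_\lambda(t)\to t$ locally uniformly as $\lambda\to0$. The error tends to zero in $L^4$, uniformly over any uniformly sub-Gaussian family of inputs.

*Cases 1 and 2.* We claim that there is a function $\psi$ satisfying the hypotheses of Lemma 8 of the form
$$
\psi(z)=c_2\phi(z+b)+c_1z+c_0+\chi(z), \tag{D2}
$$
where $\chi$ is centered and has arbitrarily small Lipschitz constant.

In case 1, subtract from $\phi(z+b)$ its projection onto affine functions and normalize. This gives rank at least three and $\chi=0$, and we have $\alpha s<1$.

In case 2, fix $k$ as required by Lemma 8. Subtract from $\phi$ the affine function with which it agrees on a half-line, then shift and normalize. As the shift tends to infinity in the appropriate direction, the Gaussian measure of the support tends to zero. By Cauchy–Schwarz, so do the first $k$ Hermite coefficients. Cancel them using fixed smooth, compactly supported functions dual to the first $k$ Hermite polynomials, and normalize again. This gives (D2).

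Let $G_{\mathbf W}$ be as in Lemma 8. By Lemma 6, $\Vert G_{\mathbf W}\Vert_{L^4}\to3^{1/4}<3/2$, and $G_{\mathbf W}$ is within $C\operatorname{Lip}(\chi)$ in $L^4$ of
$$
\frac{c_2}{\sqrt m}\sum_i\phi(\mathbf w_i\cdot\mathbf x+b)+c_1\bar{\mathbf w}\cdot\mathbf x+c_0\sqrt m,\qquad
\bar{\mathbf w}=\frac1{\sqrt m}\sum_i\mathbf w_i .
$$
The noise units realize the first term. Since $\Vert\bar{\mathbf w}\Vert\le C_0$, one unit $\iota_\lambda$ approximates the second. The output bias supplies the third, and finitely many more units supply $\hat f$.

*Case 3.* Let $G_{\mathbf W}=\chi(S_{\mathbf W})$ be as in Lemma 9. The noise units supply $S_{\mathbf W}$ to the second layer. Its limiting Gaussian laws have variances in a compact subset of $(0,\infty)$, so their densities are bounded by a multiple of a single Gaussian density. Hornik's theorem and Lemma 6 then give finitely many second-layer units that approximate $G_{\mathbf W}$ in $L^4$, uniformly in $\mathbf W$. One unit $\iota_\lambda$ carries $\hat f$ through the second layer. One such unit in each later layer carries the total.

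*The cost.* In all cases $N_0=O(d)$ and $\Vert\theta_0\Vert^2=O(d)$. To define $\pi_0$, draw a regular $\mathbf W$. Then draw everything else from $\pi$, conditioned on pinning and on the noise units' weight vectors having lengths within $d^{-A}$ of $\sqrt d$.

Under $\pi$, these lengths are independent of the directions, and their density near $\sqrt d$ is bounded below. Together with (D1), this gives $\mathrm{KL}(\pi_0\Vert\pi)=O(d\log d)$. Taking all approximations sufficiently accurate gives the first $L^4$ bound, and the triangle inequality gives the second. ∎

Since $\pi_0$ is supported where $\Vert g_\theta\Vert_{L^4}\le L$, we also have $\mathrm{KL}(\pi_0\Vert\pi_L)\le\mathrm{KL}(\pi_0\Vert\pi)$.

### 3. Proof of Proposition 4

Lemma 10 controls data generated by the network, whereas Proposition 4 concerns the true data. We pass between them with Talagrand's inequality [32]: any law $\nu$ on $\mathbb R^p$ can be coupled to a standard Gaussian vector with mean squared distance at most $2\,\mathrm{KL}(\nu\Vert\mathcal N(\mathbf 0,\mathbf I_p))$.

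Draw $\theta\sim\pi_0$ independently of $\mathbf X$, and let $\boldsymbol\zeta'=\sqrt s\,G_{\mathbf W}(\mathbf X)+\sqrt{1-s}\,\boldsymbol\xi$. Apply Talagrand's inequality conditionally on $\mathbf X$. It produces a standard Gaussian vector $\boldsymbol\zeta$, independent of $\mathbf X$, with
$$
\mathbb E\Vert\boldsymbol\zeta-\boldsymbol\zeta'\Vert^2\le2\delta p .
$$
We draw $\boldsymbol\zeta$ independently of $\theta$ given $(\mathbf X,\boldsymbol\zeta')$. With $\mathbf y=f_\ast(\mathbf X)+\eta\boldsymbol\zeta$, the pair $(\mathbf X,\mathbf y)$ has law $P$. The triangle inequality gives
$$
\tfrac1p\,\mathbb E\Vert\mathbf y-g_\theta(\mathbf X)\Vert^2\le(\sqrt T+\eta\sqrt{2\delta}+\delta)^2. \tag{D3}
$$
By data processing and the maximum-entropy property of the Gaussian, the mutual information satisfies
$$
I(\theta;\mathbf y\mid\mathbf X)\le I(\theta;\boldsymbol\zeta'\mid\mathbf X)\le\frac p2\log\frac{(1+\sqrt{2\delta})^2}{1-s}. \tag{D4}
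$$
Now use the conditional law of $\theta$ given $(\mathbf X,\mathbf y)$ in the Gibbs variational principle. For either prior,
$$
-\mathbb E\log Z_T\le\frac p2\log(2\pi T)+\frac{\mathbb E\Vert\mathbf y-g_\theta(\mathbf X)\Vert^2}{2T}+I(\theta;\mathbf y\mid\mathbf X)+O(d\log d).
$$
Insert (D3) and (D4), let $d\to\infty$, and then let $\delta\to0$. Since $1-s=T/\eta^2$, we obtain
$$
\limsup\Big(-\frac1p\,\mathbb E\log Z_T\Big)\le\frac12\log(2\pi e\eta^2).
$$
The right side is the conditional entropy per label under $P$. Hence $\mathrm{KL}(P\Vert Q)=o(p)$. ∎

## Appendix E: The evidence at zero temperature

We work under the assumptions of Theorem 3. Fix $\delta>0$, and choose $\hat f$ as in Appendix D with $\Vert\hat f-f_\ast\Vert_{L^4}<\eta\min\{\sqrt\delta,1\}/2$. The $m=n_1-O(1)$ first-layer units not used by $\hat f$ are the noise units.

### 1. Conditioning of the first-layer Jacobian

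**Lemma 11.** *For regular $\mathbf W$, let $\mathbf z(\mathbf x)=(1_{\{\mathbf w_i\cdot\mathbf x>0\}}\mathbf x)_{i\le m}\in\mathbb R^{md}$, and let $\mathbf Z$ have rows $\mathbf z(\mathbf x_\mu)$. With probability $1-o(1)$, all $p$ singular values of $\mathbf Z$ are at least $c/\sqrt{\log d}$.*

*Proof.* Let $\varsigma=1/(2\log d)$, so that $p\le(1-\varsigma)m(d-1)$ for large $d$. Let $\mathcal T$ be the space of vectors $\mathbf e=(\mathbf e_i)_{i\le m}$ with $\mathbf e_i\perp\mathbf w_i$.

For $\mathbf e\in\mathcal T$, the Hermite component of degree four of $\mathbf e\cdot\mathbf z(\mathbf x)$ is a fixed nonzero multiple of $\sum_i\mathrm{He}_3(\mathbf w_i\cdot\mathbf x)\,\mathbf e_i\cdot\mathbf x$. By Wick's formula, this sum has second moment
$$
\sum_{i,j}\big[6(\mathbf w_i\cdot\mathbf w_j)^3\,\mathbf e_i\cdot\mathbf e_j+18(\mathbf w_i\cdot\mathbf w_j)^2(\mathbf w_i\cdot\mathbf e_j)(\mathbf w_j\cdot\mathbf e_i)\big].
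$$
The diagonal contributes $6\Vert\mathbf e\Vert^2$. By regularity, the rest is at most $C_0^2(6d^{-1/4}+18d^{-1/2})\Vert\mathbf e\Vert^2$ in modulus. Thus $\mathbb E(\mathbf e\cdot\mathbf z)^2\ge c\Vert\mathbf e\Vert^2$ on $\mathcal T$.

Fix a subspace $\mathcal U$ of dimension less than $p$. Then $\dim(\mathcal U^\perp\cap\mathcal T)\ge\varsigma m(d-1)$. By homogeneity of $\mathbf z$, the direction $\hat{\mathbf x}=\mathbf x/\Vert\mathbf x\Vert$ satisfies
$$
\mathbb E\operatorname{dist}(\mathbf z(\hat{\mathbf x}),\mathcal U)^2\ge c\varsigma m .
$$
To obtain concentration, put $u_i=\sqrt d\,\mathbf w_i\cdot\hat{\mathbf x}/\varsigma^2$. Define $\tilde{\mathbf z}(\hat{\mathbf x})$ by replacing each indicator with $u_i$ clipped to $[0,1]$. Let $b_0\ge0$ be a 1-Lipschitz function equal to one on $[0,1]$ and zero outside $[-1,2]$, and set $b=\Vert(b_0(u_i))_i\Vert$. Then $\Vert\mathbf z-\tilde{\mathbf z}\Vert\le b$ and $\mathbb Eb^2\le C\varsigma^2m$.

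Both $b$ and $\operatorname{dist}(\tilde{\mathbf z},\mathcal U)$ are $C\sqrt d/\varsigma^2$-Lipschitz on the unit sphere. Their variances are therefore $O(\varsigma^{-4})=o(\varsigma m)$. It follows that $\operatorname{dist}(\tilde{\mathbf z},\mathcal U)-b$ has mean at least $c\sqrt{\varsigma m}$. This quantity is a lower bound for $\operatorname{dist}(\mathbf z,\mathcal U)$, so concentration on the sphere gives
$$
\Pr\big[\operatorname{dist}(\mathbf z(\hat{\mathbf x}),\mathcal U)<c\sqrt{\varsigma m}\big]\le2e^{-c\varsigma^5m}=o(1/p).
$$
Apply this to each row of $\mathbf Z$, with $\mathcal U$ the span of the other rows. With probability $1-o(1)$, all $\Vert\mathbf x_\mu\Vert\ge\sqrt d/2$ and every row is at distance at least $c\sqrt{\varsigma md}$ from that span. A unit vector $\mathbf c\in\mathbb R^p$ has a coordinate of modulus at least $p^{-1/2}$, so $\Vert\mathbf Z^\top\mathbf c\Vert\ge c\sqrt\varsigma$. ∎

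### 2. The nominal network

Let $K_0=\lceil d^{a/5}\rceil$, $K=K_0^{\ell-2}\ge d^{10}$, and $B=K_0^{1/6}$.

Divide $[-B,B]$ into $K_0$ equal intervals. On each, take the constant value $\sup\mathcal N_{\eta^2}+1/K_0$, and normalize to obtain a probability density $\nu$. The normalizing constant tends to one. On $[-B,B]$,
$$
(1-o(1))\max\{\mathcal N_{\eta^2},1/K_0\}\le\nu\le C,\qquad\text{and}\qquad \int t^4\nu(t)\,dt\to3\eta^4 .
$$
Its quantile function $\Psi:[0,1]\to[-B,B]$ is piecewise linear, with $K_0$ pieces and slopes at most $2K_0$.

Let $\Lambda_j$ be the continuous sawtooth with $\Lambda_j(0)=0$ that maps each of the $j$ equal subintervals of $[0,1]$ linearly onto $[0,1]$. Extend it by constants. The $(\ell-2)$-fold composition of $\Lambda_{K_0}$ is $\Lambda_K$. Write $\mathbf u=(\mathbf u_i)_{i\le m}\in\mathbb R^{md}$ for the noise units' weights. The nominal network is
$$
\hat f(\mathbf x)+\Psi\big(\Lambda_K(S_{\mathbf u}(\mathbf x))\big),\qquad
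S_{\mathbf u}(\mathbf x)=\frac1{m\sqrt d}\sum_i(\mathbf u_i\cdot\mathbf x)_+ . \tag{E1}
$$
Layers $2,\dots,\ell-1$ each implement $\Lambda_{K_0}$, and layer $\ell$ implements $\Psi$, with one unit per breakpoint. Two more units per layer carry $\hat f$, using $t=t_+-(-t)_+$.

Here $N_0=O(K_0d)$ and $\Vert\theta_0\Vert^2=O(K_0^4d)$. Since $p\ge d^{1+a}$, (D1) shows that pinning has probability $e^{-o(p)}$.

We will only use vectors $\mathbf u$ whose blocks have lengths in $[0.9\sqrt d,1.1\sqrt d]$ and form a matrix of operator norm $O(\sqrt d)$. For these, $S_{\mathbf u}$ has mean in $[0.35,0.45]$ and is $O(m^{-1/2})$-Lipschitz. It lies in $[0.2,0.6]$ except with probability $2e^{-cm}$.

Such pinned networks satisfy the constraint defining $\pi_L$. To see this, write $S_{\mathbf u}(\mathbf x)=\Vert\mathbf x\Vert S_{\mathbf u}(\hat{\mathbf x})$. Outside a set of directions of probability $Ce^{-cm}$, we have $S_{\mathbf u}(\hat{\mathbf x})\ge0.1/\sqrt d$. Given such a direction, $S_{\mathbf u}(\mathbf x)$ has a unimodal density bounded by $C\sqrt d$. The image under $\Lambda_K$ of its restriction to $[0,1]$ then has density at most $1+C\sqrt d/K$. The second term of (E1) therefore has fourth moment at most $3\eta^4+o(1)$, and $\Vert g_\theta\Vert_{L^4}\le L$ for large $d$. The lower bound below thus applies to both priors.

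### 3. Proof of Proposition 5

**Step 1: typical labels.** Put $\tilde y_\mu=y_\mu-\hat f(\mathbf x_\mu)$. The following hold with probability $1-o(1)$.

- All $|\tilde y_\mu|<B$, because $F$ and $\hat F$ have polynomial growth.
- Each $\Psi^{-1}(\tilde y_\mu)$ is at distance at least $d^{-4}$ from every breakpoint of $\Psi$, including $0$ and $1$. Indeed, $\tilde y_\mu$ has a bounded density, so the failure probability is $O(pK_0^2d^{-4})=o(1)$.
- By the law of large numbers and the choice of $\hat f$,
$$
\prod_\mu\nu(\tilde y_\mu)\ge e^{-\delta p/2}P(\mathbf y\mid\mathbf X). \tag{E2}
$$

**Step 2: an exactly linear patch.** Write $\mathbf u=\sqrt{1-\varrho^2}\,\mathbf u'+\varrho\,\mathbf u''$, with $\varrho=d^{-5}$ and independent standard Gaussian vectors $\mathbf u',\mathbf u''$. Call $\mathbf u'$ *good* if:

- its blocks have lengths in $[0.95\sqrt d,1.05\sqrt d]$, and their directions form a regular matrix;
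- the conclusion of Lemma 11 holds for these directions;
- all $|\mathbf u'_i\cdot\mathbf x_\mu|\ge d^{-3}$, and all $S_{\mathbf u'}(\mathbf x_\mu)\in[0.2,0.6]$.

These conditions hold with joint probability $1-o(1)$, since $mp=O(d^3)$. So, for $\mathbf X$ in a set of probability $1-o(1)$, all $\Vert\mathbf x_\mu\Vert\le2\sqrt d$ and good vectors have prior probability at least $1/2$.

Fix a good $\mathbf u'$. If $\Vert\mathbf u''\Vert\le5\sqrt{md}$, no noise unit changes sign on a training input. Hence
$$
\mathbf S\equiv S_{\mathbf u}(\mathbf X)=\sqrt{1-\varrho^2}\,S_{\mathbf u'}(\mathbf X)+\frac{\varrho}{m\sqrt d}\,\mathbf Z\mathbf u''\in(0,1)^p. \tag{E3}
$$
Split $\mathbf u''=\mathbf u_\parallel+\mathbf u_\perp$ along the row space of $\mathbf Z$ and its complement. Fix $\mathbf u_\perp$ with $\Vert\mathbf u_\perp\Vert\le2\sqrt{md}$, an event of probability at least $3/4$. By Lemma 11, the affine map $\mathbf u_\parallel\mapsto\mathbf S$ in (E3) has a $d^7$-Lipschitz inverse. It sends the law of $\mathbf u_\parallel$ to a Gaussian density $\mathsf n$ on $\mathbb R^p$.

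Tile $[0,1]^p$ by cubes of side $1/K$, and keep those that meet $\{\Vert\mathbf u_\parallel\Vert\le2\sqrt p\}$. Across one cube, $\mathbf u_\parallel$ moves by at most $d^7\sqrt p/K=O(d^{-2})$. So (E3) is valid on every kept cube, and $\log\mathsf n$ varies there by $O(1/d)$. The kept cubes carry mass at least $3/4$, which gives
$$
\sum_{\text{kept cubes}}K^{-p}\min_{\text{cube}}\mathsf n\ge\tfrac12. \tag{E4}
$$

**Step 3: one solution in each cube.** Each kept cube contains a point $\mathbf S_\ast$ with $\Lambda_K(S_{\ast\mu})=\Psi^{-1}(\tilde y_\mu)$ for all $\mu$. By Step 1, the closed ball of radius $r=d^{-4}/(2K)$ about $\mathbf S_\ast$ lies inside the cube. On this ball, the nominal preactivations of the units implementing $\Lambda_K$ and $\Psi$ have modulus at least $r$ on every training input. The nominal outputs there are
$$
\mathbf y+\mathbf D(\mathbf S-\mathbf S_\ast),\qquad \mathbf D\text{ diagonal},\quad |D_{\mu\mu}|=K/\nu(\tilde y_\mu)\ge1 .
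$$

Now fix any pinned values of the other parameters. On the ball, the actual outputs differ from the nominal ones by a function of $\mathbf S$ whose supremum norm and Lipschitz constant are at most $d^{C-A}$. This follows by induction over the layers, from three observations:

- For large $A$, the noise units and the units implementing $\Lambda_K$ and $\Psi$ keep their nominal signs, so they act linearly.
- The units that compute or carry $\hat f$ have nominal inputs independent of $\mathbf S$, so the Lipschitz property of the ReLU suffices for them.
- Inactive units have polynomially bounded values and Lipschitz constants, and they enter only through weights of size at most $d^{-A}$.

Take $A$ large enough that $d^{C-A}\le\min\{r/4,\,1/(2p)\}$. By the contraction mapping theorem, the image of the ball under the actual output map contains the ball of radius $r/2$ about $\mathbf y$. The Jacobian determinant is at most $2|\det\mathbf D|$ in modulus almost everywhere. By the area formula, this cube contributes a density of at least
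$$
\tfrac12K^{-p}\Big(\min_{\text{cube}}\mathsf n\Big)\prod_\mu\nu(\tilde y_\mu)
$$
to the conditional law of $g_\theta(\mathbf X)$, throughout that neighborhood of $\mathbf y$.

Sum over the cubes using (E4), and integrate over $\mathbf u_\perp$, over good $\mathbf u'$, and over the pinned parameters. For almost every $\mathbf y$ satisfying Step 1, Lebesgue differentiation gives
$$
Z_0(\mathbf y\mid\mathbf X)\ge e^{-o(p)}\prod_\mu\nu(\tilde y_\mu).
$$
Together with (E2), this proves Proposition 5. ∎

## References

[1] M. Belkin, D. Hsu, S. Ma, and S. Mandal, Proc. Natl. Acad. Sci. USA **116**, 15849 (2019).

[2] P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak, and I. Sutskever, J. Stat. Mech. 124003 (2021).

[3] A. Krogh and J. A. Hertz, J. Phys. A **25**, 1135 (1992).

[4] S. Mei and A. Montanari, Commun. Pure Appl. Math. **75**, 667 (2022).

[5] D. Holzmüller, On the universality of the double descent peak in ridgeless regression, ICLR (2021).

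[6] J. A. Zavatone-Veth, W. L. Tong, and C. Pehlevan, Contrasting random and learned features in deep Bayesian linear regression, arXiv:2203.00573.

[7] Q. Li and H. Sompolinsky, Phys. Rev. X **11**, 031059 (2021).

[8] B. Hanin and A. Zlokapa, Proc. Natl. Acad. Sci. USA **120**, e2301345120 (2023).

[9] R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi, and P. Rotondo, Nat. Mach. Intell. **5**, 1497 (2023).

[10] P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup, R. Pacelli, and P. Rotondo, Two-fluid kernel renormalization, arXiv:2612.35680.

[11] H. Cui, F. Krzakala, and L. Zdeborová, arXiv:2302.00375.

[12] F. Camilli, D. Tieplova, E. Bergamin, and J. Barbier, arXiv:2505.03577.

[13] N. Ghosh and M. Belkin, A universal trade-off between the model size, test loss, and training loss of linear predictors, arXiv:2207.11621.

[14] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová, arXiv:1806.05451.

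[15] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, and R. Skerk, arXiv:2510.24616.

[16] I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry, Provable tempered overfitting of minimal nets and typical nets, arXiv:2410.19092.

[17] G. Buzaglo, I. Harel, M. Shpigel Nacson, A. Brutzkus, N. Srebro, and D. Soudry, arXiv:2402.06323.

[18] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran, arXiv:2207.06569.

[19] T. Cover and P. Hart, IEEE Trans. Inf. Theory **13**, 21 (1967).

[20] P. Nakkiran and Y. Bansal, arXiv:2009.08092.

[21] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, arXiv:2006.02855.

[22] L. Madden and C. Thrampoulidis, arXiv:2308.02001.

[23] A. G. Wilson and P. Izmailov, Bayesian deep learning and a probabilistic perspective of generalization, NeurIPS (2020).

[24] J. Cheng and A. Spiegel, arXiv:2611.33759.

[25] L. Schwartz, Z. Wahrscheinlichkeitstheorie verw. Geb. **4**, 10 (1965).

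[26] A. R. Barron, Are Bayes rules consistent in information?, in *Open Problems in Communication and Computation* (Springer, 1987).

[27] A. Perry, A. S. Wein, and A. S. Bandeira, Ann. Inst. H. Poincaré Probab. Stat. **56**, 230 (2020).

[28] M. Telgarsky, Benefits of depth in neural networks, COLT (2016).

[29] M. Rudelson and R. Vershynin, Adv. Math. **218**, 600 (2008).

[30] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009).

[31] K. Hornik, Neural Networks **4**, 251 (1991).

[32] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).
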